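# Complexity of Decentralized Control: Complementary Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized planning is NEXP-complete, and stays so under very slight departures from independence among agents. We show that a different kind of restriction removes the difficulty. Suppose that agents schedule events using private observations of an environment they do not control, and that their choices are complementary. Then policies within any fixed normalized additive error of optimal can be found in randomized polynomial time, whatever the number of agents, the number of dependencies, or the correlation among observations. In this model the condition is exact: every fixed pattern of interaction either meets it or is NEXP-hard to approximate within a constant.

## 1 Introduction

Members of a team must often decide when to act without knowing what their partners have seen. Each may watch a noisy sensor and choose when to raise an alarm, or choose when to release one task of a common project. Such problems are instances of the *decentralized partially observable Markov decision process* (Dec-POMDP).

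Bernstein et al. [1] proved the finite-horizon problem NEXP-complete, and Rabinovich et al. [2] showed that approximation is also hard. Independence of transitions and observations lowers the complexity of decentralized MDPs to NP [3]. Allen and Zilberstein [4] showed how fragile this is: event-driven interactions [5] and state-dependent actions each bring back NEXP-completeness. They asked which task structures and relationships among agents cause intractability, and pointed to approximation as the way forward.

We answer this question for agents whose observations are unaffected by actions. The deciding property is *complementarity*: supermodularity of the reward, under orders that respect the times at which choices are made. We give (a) a randomized polynomial-time approximation scheme for all complementary problems, and (b) a deterministic, fully polynomial scheme for independent agents with joint deadlines. We then prove (c) a dichotomy: every fixed pattern of interaction that cannot be made complementary is NEXP-hard to approximate. Finally, (d) the restriction on observations cannot be dropped, since one observed event restores hardness.

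The closest guarantees we know for decentralized planning are a constant factor for transition-independent agents with submodular rewards [6], and quasi-polynomial algorithms that require information sharing and an observability condition [7]. Our main algorithm needs none of these assumptions. For a single agent, Goldberg and Chen [8] gave an approximation scheme for optimal stopping, which we use as a subroutine. For explicitly listed constraint problems, supermodularity is known to mark the border between P and NP-hardness [9, 10]. Here the corresponding problem has a variable for each of exponentially many histories, and timing changes the criterion.

## 2 Basic definitions

**Definition 1** (Environment). An *environment* is a finite Markov chain $s_0,\dots,s_T$, with $T$ in unary and rational, possibly time-dependent transitions. At each time, each agent independently draws an observation from a given distribution that depends on the current state. Agents remember their own observations and do not communicate. The *run* $\omega$ is the sequence of all states and observations.

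Our main algorithm needs only to sample $\omega$ conditionally on one agent's history. Forward filtering and backward sampling do this in polynomial time, and any other process with such a sampler would serve. We treat draws with rational probabilities as exact; fair coins simulate them with exponentially small error.

**Definition 2** (Decisions and Policies). There are $m$ *decisions*. Decision $j$ belongs to one agent and has a finite set $D_j$ of *options*, exactly one of which is taken. Each option $d$ has a time $t(d)$. A *rule* for $j$ is a random variable $x_j\in D_j$ such that whether $x_j=d$ is determined by the owner's private coins and its observations up to time $t(d)$. A *policy* $x$ consists of one rule per decision. Its value is $V(x)=\mathbb E\,r(\omega,x)$, where the reward $r$ is rational and computable in polynomial time. The optimal value is $V^*$.

Like the proper events of [4, 5], a decision is a set of mutually exclusive, unrepeatable actions. If $D_j=\{0,\dots,T\}$ and $t(d)=d$, the owner chooses when to act. If all options have the same time, it makes an ordinary choice at that time. Fixing the coins shows that some optimal policy is deterministic.

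We write $N$ for the input size and $n\ge2$ for a bound on all $|D_j|$.

## 3 Goldberg and Chen's method for a single agent

We first review the single-agent result. The construction is from [8]. We include a proof because we need a version in which payoffs are hidden from the agent.

**Theorem 1** (Single Decision). *Consider one decision, with a random payoff vector $p\in[0,1]^{D}$. Suppose that $p$ and the owner's observations can be sampled jointly, conditionally on any history. For each $\eta\in(0,1)$ there is a rule $x$, using $n^{O(1/\eta^2)}$ samples and arithmetic operations, such that $\mathbb E\,p(x)\ge \mathbb E\,p(x^*)-\eta$ for every rule $x^*$. Here the coins of a rule are independent of $p$ and the observations.*

*Proof.* Number the options $1,\dots,n$ in order of time, and let $\mathcal G_l$ be the owner's information at the time of option $l$. Rules are then randomized stopping times. Define

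$$Z^1_l=\mathbb E[1-p(l)\mid\mathcal G_l],\qquad Z^{k+1}_l=Z^k_l-\mathbb E[\min_i Z^k_i\mid\mathcal G_l].$$

By induction, $0\le Z^{k+1}_l\le Z^k_l\le1$. By optional stopping, $\mathbb E Z^k_x$ differs from $\mathbb E[1-p(x)]$ by a constant independent of the rule $x$. It therefore suffices to achieve $\mathbb EZ^k_x\le\eta$.

Since $Z^{k+1}_n=Z^k_n-\min_iZ^k_i$, the successive minima sum to at most 1. They are nonincreasing, so $\min_iZ^k_i\le1/k$.

Estimate $Z^1_l$ by averaging $q$ samples. To estimate $Z^{k+1}_l$, draw $q$ continuations of the history, estimate every $Z^k_i$ on each, and subtract the average minimum from an estimate of $Z^k_l$. Let $e_k$ be the largest mean absolute error at level $k$ over all histories. Then $e_1\le q^{-1/2}$ and $e_{k+1}\le(n+1)e_k+q^{-1/2}$, so $e_k\le(n+2)^{k-1}q^{-1/2}$. One estimate uses at most $((n+2)q)^k$ samples.

Take $k=\lceil4/\eta\rceil$ and $q=k^4(n+2)^{2k}$, so that $ne_k\le1/k^2$. Stop at the first option whose estimate is at most $2/k$, or at $n$ if there is none. By Markov's inequality, with probability at least $1-1/k$ all $n$ estimates are accurate within $1/k$. In that case $Z^k_x\le3/k$. Hence $\mathbb EZ^k_x\le4/k\le\eta$. □

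## 4 Causal orders and complementarity

**Definition 3** (Causal Order). A total order on $D_j$ is *causal* if, for every $t$, the options with time greater than $t$ form an interval.

Chronological order and its reverse are causal. So is any order on simultaneous options. So is the order *early no < late no < late yes < early yes*, which arises in sequential testing.

**Definition 4** (Complementarity). A problem is *complementary* if causal orders are given under which $r(\omega,\cdot)$ is supermodular for every $\omega$:

$$r(\omega,x\wedge y)+r(\omega,x\vee y)\ge r(\omega,x)+r(\omega,y).$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Equivalently, the gain from raising one coordinate never falls when another coordinate is raised [11]. Terms involving a single decision are unrestricted.

**Definition 5** (Stakes). The *stake* $M_j$ is a given bound on how much $r$ can change when only $x_j$ changes. The *total stake* is $W=\sum_jM_j$.

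For a fixed number of decisions and rewards in $[0,1]$, we may take $W$ constant. For a sum of terms of bounded arity, $W$ is at most a constant times the sum of their ranges.

Given vectors $x^1,\dots,x^K$, let $x^{(u)}$ be the vector whose $j$-th coordinate is the $u$-th smallest of $x^1_j,\dots,x^K_j$.

**Lemma 1** (Sorting). *(a) If $f$ is supermodular, then $\sum_uf(x^{(u)})\ge\sum_kf(x^k)$. (b) If the orders are causal and $x^1,\dots,x^K$ are policies, then $x^{(u)}$ is a policy. Each owner executes it by simulating its own $K$ rules.*

*Proof.* Part (a) is classical. Apply a sorting network, in which each comparison replaces two vectors by their meet and join. No comparison lowers the sum.

For (b), let $I$ be the interval of options later than $t$. At time $t$, the owner knows which of its $K$ outcomes lie outside $I$, and their values. This determines whether the $u$-th smallest lies outside $I$, and if so which option it is. □

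### 4.1 Complementary problems have a polynomial-time approximation scheme

**Theorem 2** (Approximation). *Given a complementary problem and $\varepsilon,\beta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\beta$, a policy of value at least $V^*-\varepsilon W$. Planning and execution each take time at most $(mn)^{O(1/\varepsilon^4)}\,\mathrm{poly}(N,\log(1/\beta))$. The policy uses only private coins.*

The algorithm replaces the joint reward by local *prices*. Each agent solves its own priced problem, and the prices are adjusted until the agents agree on average with a planner who sees the whole run. Sorting then turns agreement on average into coordination.

Prices are functions of the run and cannot be tabulated, so they are recomputed whenever needed. This device is familiar from local algorithms [12] and from single-agent stochastic packing [13]. The price update is online gradient descent [14].

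*Proof.* **Prices.** Label $D_j$ as $0,\dots,L_j$ in its causal order. Fix $\omega$ and omit it from the notation. For $1\le s\le L_j$, consider the gain in $r$ from raising coordinate $j$ from $s-1$ to $s$. Let $a_{js}$ be this gain when all other coordinates are lowest, and $a_{js}+\delta_{js}$ the gain when all are highest. By supermodularity, $\delta_{js}\ge0$ and the gain always lies between these two values. Telescoping gives $\sum_s\delta_{js}\le2M_j$.

Let $h=\lceil8/\varepsilon\rceil$ and $K=h^2$. Round $k$ uses numbers $\theta^k_{js}\in[0,1]$, initially 0, and prices

$$p^k_j(d)=\sum_{s\le d}\bigl(a_{js}+\theta^k_{js}\delta_{js}\bigr)\in[-M_j,3M_j].$$

For $k=1,\dots,K$, define the following random variables.

1. Let $x^k_j$ be the outcome of the rule of Theorem 1 for the payoff $p^k_j$, rescaled to $[0,1]$, with $\eta=\varepsilon/16$ and fresh coins.
2. Let $y^k$ maximize $r(y)-\sum_jp^k_j(y_j)$ over all vectors of options.
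3. Put $g^k_{js}=\mathbf 1[x^k_j\ge s]-\mathbf 1[y^k_j\ge s]$. Let $\theta^{k+1}_{js}$ be the point of $[0,1]$ nearest to $\theta^k_{js}-g^k_{js}/h$.

**Execution.** The price $p^k_j$ is a function of $\omega$ and the coins of earlier rounds. The owner does not know it, but Theorem 1 needs only conditional samples. To obtain one, the owner draws a run $\omega'$ given its own history, and simulates rounds $1,\dots,k-1$ on $\omega'$ for all agents, with new coins. The coins are independent of the run, so this has the correct conditional law. Thus $x^k_j$ depends only on the owner's observations and round-$k$ coins, and $x^k$ is a policy.

Step 2 is submodular minimization over a product of chains, which takes polynomial time [15]. If each rule draws $Q=n^{O(1/\varepsilon^2)}$ samples, then simulating $k$ rounds calls the simulation of $k-1$ rounds at most $mQ+1$ times. The total work is polynomial in $N$ and $(mQ+1)^K$, as required.

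**A bound on each run.** Let $G_{js}=\sum_kg^k_{js}$. For any $\theta\in[0,1]$, dropping subscripts,

$$(\theta^{k+1}-\theta)^2\le(\theta^k-\theta)^2-2g^k(\theta^k-\theta)/h+1/h^2.$$

Sum over $k$ and take the better of $\theta=0$ and $\theta=1$. This gives

$$\sum_k\theta^k_{js}g^k_{js}\le\min(0,G_{js})+h.\tag{1}$$

Now transform each $y^{(u)}$ into $x^{(u)}$ by unit steps, moving each coordinate monotonically. The sets $\{u:x^{(u)}_j\ge s\}$ and $\{u:y^{(u)}_j\ge s\}$ are final segments of $\{1,\dots,K\}$ whose sizes differ by $G_{js}$. If $G_{js}\ge0$, the step between $s-1$ and $s$ is therefore taken upward $G_{js}$ times and never downward, gaining at least $a_{js}$ each time. Otherwise it is taken downward $-G_{js}$ times and never upward, losing at most $a_{js}+\delta_{js}$ each time. Hence

$$\sum_ur(x^{(u)})\ge\sum_ur(y^{(u)})+\sum_{j,s}\bigl(a_{js}G_{js}+\delta_{js}\min(0,G_{js})\bigr).$$

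Apply Lemma 1(a) to the $y^k$, and then (1). Since $\sum_s(a_{js}+\theta^k_{js}\delta_{js})g^k_{js}=p^k_j(x^k_j)-p^k_j(y^k_j)$, we obtain

$$\sum_ur(x^{(u)})\ge\sum_k\Bigl[r(y^k)-\sum_jp^k_j(y^k_j)+\sum_jp^k_j(x^k_j)\Bigr]-2hW.\tag{2}$$

**Comparison with the optimum.** Let $x^*$ be a deterministic optimal policy. On every run, step 2 gives

$$r(y^k)-\sum_jp^k_j(y^k_j)\ge r(x^*)-\sum_jp^k_j(x^*_j).$$

Step 1 gives $\mathbb E\,p^k_j(x^k_j)\ge\mathbb E\,p^k_j(x^*_j)-\varepsilon M_j/4$. Each bracket in (2) thus has expectation at least $V^*-\varepsilon W/4$, and

$$\frac1K\sum_uV(x^{(u)})\ge V^*-\frac{\varepsilon W}4-\frac{2W}h\ge V^*-\frac{\varepsilon W}2.$$

By Lemma 1(b), each $x^{(u)}$ is a policy. The quantity $r(\omega,x^{(u)})-r(\omega,0)$ lies in $[-W,W]$. So $O(\varepsilon^{-2}\log(K/\beta))$ simulations estimate all $K$ of its means within $\varepsilon W/4$, with probability at least $1-\beta$. Return the policy with the best estimate. □

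#### 4.1.1 A special, fully polynomial case

**Definition 6** (Independent Agents with Joint Deadlines). Each of $m$ agents fully observes its own Markov chain $z_i$, and the chains are independent. Agent $i$ chooses a time $x_i\in\{0,\dots,T\}$ and earns an arbitrary local reward $g_i(x_i,z_i(x_i))$. In addition, each listed group $e$ earns $w_e\ge0$ if $x_i\le d_{ei}$ for all $i\in e$.

This is a transition-independent problem with a joint reward structure in the sense of [3]. With negative weights it would contain MAX-CUT, and the next theorem would imply P = NP.

**Theorem 3** (Fully Polynomial Case). *For independent agents with joint deadlines, a policy of value at least $V^*-\varepsilon\sum_ew_e$ can be found deterministically in time polynomial in $N$ and $1/\varepsilon$.*

The proof relaxes the problem to a smooth concave team problem. As in Radner's theory [16], mutual best responses are then globally optimal.

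*Proof.* Scale so that $\sum_ew_e=1$. Put $\sigma=1/\lceil3/\varepsilon\rceil$, $\alpha=\sigma^2/m^2$ and $\Delta=\sigma\alpha/(2m)$.

A *fractional rule* is a nondecreasing process $F_i(t)$, adapted to $z_i$, with $F_i(-1)=0$ and $F_i(T)=1$. Each $u\in(0,1]$ gives a policy $x^u_i=\min\{t:F_i(t)\ge u\}$. With the $\xi_i$ independent and uniform on $[0,\sigma]$, define

$$J(F)=\mathbb E\sum_{i,t}g_i(t,z_i(t))\bigl(F_i(t)-F_i(t-1)\bigr)+\sum_ew_e\,\mathbb E\min_{i\in e}\bigl(F_i(d_{ei})+\xi_i\bigr).$$

This function is concave. Without the $\xi_i$ it would equal $\int_0^1V(x^u)\,du$, so

$$0\le J(F)-\int_0^1V(x^u)\,du\le\sigma.\tag{3}$$

For numbers $f_i\ge0$ we have

$$\mathbb E\min_i(f_i+\xi_i)=\int_0^\infty\prod_i\Pr[f_i+\xi_i>v]\,dv.\tag{4}$$

Changing $f_i$ by at most $\alpha$ changes its factor by at most $\alpha/\sigma$ pointwise, and by at most $\alpha$ in integral. Mixed second differences of (4) are therefore at most $\alpha^2/\sigma$ in absolute value. By telescoping, whenever $|F'-F|\le\alpha$ everywhere,

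$$J(F')-J(F)\le\sum_i\bigl[J(F'_i,F_{-i})-J(F)\bigr]+m^2\alpha^2/\sigma.\tag{5}$$

The algorithm uses rules whose values are multiples of $\Delta$. Fix all agents but $i$. By independence, $J$ is a constant plus an expected sum of functions of $(t,z_i(t),F_i(t-1),F_i(t))$. These functions are computed from the other agents' marginal distributions, by integrating piecewise polynomials as in (4). Dynamic programming then finds a deterministic best response on the states $(t,z_i(t),F_i(t-1))$.

Start with each agent's locally optimal stopping rule. Adopt best responses, one at a time, while some agent can raise $J$ by more than $\Delta$. The local part of $J$ starts at its maximum and the joint part lies in $[0,2]$, so there are at most $2/\Delta$ changes.

At termination, no unilateral deviation $F_i'$, on or off the grid, gains more than $2\Delta$. To see this, round it to $\Delta\lfloor F'_i/\Delta+U\rfloor$, using a single uniform $U\in[0,1)$. This gives a grid rule, preserves the local part in expectation, and changes the joint part by at most $\Delta$.

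Let $F^*_i(t)=\mathbf 1[x^*_i\le t]$ for an optimal policy $x^*$, and apply (5) to $F'=(1-\alpha)F+\alpha F^*$. By concavity,

$$\alpha\bigl(J(F^*)-J(F)\bigr)\le2m\Delta+m^2\alpha^2/\sigma=2\sigma\alpha.$$

By (3), some $x^u$ has value at least $V^*-3\sigma$. There are at most $1/\Delta$ distinct candidates, and each is evaluated by forward recursion. □

#### 4.1.2 Discussion of the results

Theorem 2 covers enabling relationships, one of the task structures that motivate [4, 5]. Take any acyclic network of tasks that may run concurrently. Task $j$ is released by its owner at time $x_j$, waits for its predecessors, and runs for a random duration $d_j(\omega)$. It finishes at

$$C_j=\max\bigl(x_j,\max_{i\to j}C_i\bigr)+d_j(\omega).$$

**Corollary 1** (Task Networks). *Theorem 2 applies to every reward*

$$\sum_jg_j(\omega,x_j)+\sum_eq_e\bigl(\omega,\max_{j\in e}C_j\bigr)$$

*in which each $q_e(\omega,\cdot)$ is nonincreasing.*

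*Proof.* Unrolling the recursion writes $\max_{j\in e}C_j$ as a maximum of terms $x_i+\ell_{ie}(\omega)$. So $q_e$ is a constant plus a nonnegative combination of indicators of boxes $\{x:x\le b\}$. Such an indicator is supermodular: a box contains $x\wedge y$ if it contains either point, and $x\vee y$ if it contains both. □

Durations, deadlines and observations may be arbitrarily correlated. An agent with a single task may also learn, after releasing it, whether it was enabled, since that agent has no decision left to make.

## 5 Other patterns of interaction

We now show that complementarity is the only source of tractability among fixed forms of interaction in this model.

**Definition 7** (Pattern). A *pattern* fixes $m$ decisions with distinct owners, their options, an integer *stage* for each option, and finitely many tables $f_e:\prod_jD_j\to\mathbb Q$. A table may ignore some coordinates. An *instance* supplies an environment, a strictly increasing assignment of times to stages, and a reward

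$$r(\omega,x)=\sum_jg_j(s_T,x_j)+\sum_ew_e(s_T)f_e(x),\qquad g_j\in[-1,1],\quad w_e\in[0,1].$$

The pattern is *orderable* if some causal orders make every table supermodular.

Recording the chosen options in the state turns an instance into an ordinary Dec-POMDP of polynomial size. Its decision problem is therefore in NEXP [1].

**Theorem 4** (Dichotomy). *Fix a pattern.*

*(a) If it is orderable, then an $\varepsilon$-optimal policy and an estimate of $V^*$ within $\varepsilon$ can be computed, with probability at least $2/3$, in time $2^{O(1/\varepsilon^4)}\,\mathrm{poly}(N)$.*

*(b) Otherwise, there is a constant $\gamma>0$ such that, given an instance and a rational $c$, it is NEXP-hard to distinguish $V^*\ge c$ from $V^*\le c-\gamma$.*

*Orderability is decidable in time polynomial in the size of the tables.*

Part (a) follows from Theorem 2 and simulation of the returned policy, since $m$, $n$, $W$ and the range of $r$ are bounded. The next three subsections prove the rest.

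### 5.1 Orderable patterns are those without frustrated cycles

The following graph adapts the graph of pairs in [10] to timed options. The passage from a tournament to a total order also comes from that literature. What must be added is causality.

**Definition 8** (Switches and Links). Each pair of options of one decision has a *switch*, and its members have *labels* 0 and 1. If their stages are equal, the switch is the pair itself and the labels are arbitrary. Otherwise the switch is the earlier option, which has label 0. Thus several pairs may share a switch.

A *link* consists of a table $f$, labeled pairs $(a_0,a_1)$ and $(b_0,b_1)$ from two different decisions, and fixed options for all other decisions, such that the *cross difference*

$$\kappa=f(a_1,b_1)-f(a_1,b_0)-f(a_0,b_1)+f(a_0,b_0)$$

is nonzero. The link joins the two switches and has the sign of $\kappa$. A cycle in this multigraph is *frustrated* if it has an odd number of negative links.

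**Lemma 2.** *A pattern is orderable if and only if it has no frustrated cycle.*

*Proof.* Propagating signs along a spanning forest shows that there is no frustrated cycle exactly when the switches admit signs $\sigma(v)=\pm1$ with $\sigma(v)\sigma(v')\kappa>0$ on every link. This also gives a polynomial-time test.

In a causal order, each option lies below all later options or above all of them. Given orders witnessing orderability, we may therefore set $\sigma(v)=+1$ exactly when label 0 lies below label 1 in the pairs of $v$. Supermodularity gives the required inequalities.

Conversely, suppose that such signs exist. Direct each pair from label 0 to label 1 if its switch is positive, and oppositely otherwise. This gives a tournament on each $D_j$, with two properties:

(i) The arcs between an option and all later options point the same way.

(ii) Every cross difference, taken along two arcs from different decisions, is nonnegative.

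Around a directed cycle, the cross differences against a fixed arc sum to zero, for a fixed table and fixed remaining options. By (ii), they all vanish. Hence arcs within a strongly connected component can be reversed without affecting (ii). Order the components along the arcs between them, and order each component by stage. Under these total orders (ii) still holds, so every table is supermodular.

Suppose that one of the orders is not causal. Then there are $a<b<c$ with $b$ strictly earlier than both $a$ and $c$. Since components are ordered internally by stage, $a$ lies in a lower component than $b$, so $a\to b$. By (i), $c\to b$. As $b<c$, the options $b$ and $c$ lie in one component $C$.

Every $b'\in C$ that is no later than $b$ has $a\to b'$. By (i), all options later than $b'$ point to $b'$. So no arc leads from the part of $C$ that is no later than $b$ to the rest of $C$, which contains $c$. This contradicts strong connectivity. □

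### 5.2 Cuts of streamed graphs are NEXP-hard to approximate

The tiling reduction of [1] has an exponentially small gap when rewards are bounded. We need a constant gap, from an environment that has polynomially many states and takes no input from the agents.

**Definition 9** (Streamed Graph). A *streamed graph* is an explicit finite-horizon Markov chain whose states each carry two letters, so that a run spells two words $u,u'$. Its *cut value* is

$$\mathrm{cut}=\max_\chi\Pr[\chi(u)\ne\chi(u')],$$

where $\chi$ ranges over all maps from words to $\{0,1\}$.

**Lemma 3.** *For some constant $\gamma_0>0$, given a streamed graph and a rational $c$, it is NEXP-hard to distinguish $\mathrm{cut}\ge c$ from $\mathrm{cut}\le c-\gamma_0$.*

The proof assembles standard parts of probabilistically checkable proofs, and checks that they can be streamed. We use four published facts.

- **Succinct 3SAT** [17]. The following problem is NEXP-complete. The input is a Boolean formula $\varphi$ on strings $w=(w^0,w^1,w^2,w^3)\in(\{0,1\}^s)^4$. Is there $A:\{0,1\}^s\to\{0,1\}$ such that $\varphi(w)=1$ implies $A(w^i)=w^0_i$ for some $i\in\{1,2,3\}$? (The first three bits of $w^0$ are the signs of a clause. The rest hold the gate values of a circuit recognizing the clauses.)
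- **Low-degree test** [18]. There are constants $c_0,\delta_0>0$ with this property. Let $|\mathbb F|\ge c_0d^3$, $\delta\le\delta_0$ and $f:\mathbb F^k\to\mathbb F$. Suppose that univariate polynomials $P_{y,z}$ of degree at most $d$ satisfy $\Pr_{y,z,\zeta}[P_{y,z}(\zeta)\ne f(y+\zeta z)]\le\delta$. Then $f$ is $2\delta$-close to a polynomial of total degree at most $d$.
- **Parallel repetition** [19; 20, Corollary 1.2]. A two-prover game is a *projection game* if the referee's random choice and the first prover's answer leave at most one acceptable second answer. If its value is at most $1-\delta$, its $k$-fold repetition has value at most $(1-\delta^2/16)^k$.
- **Proofs of proximity** [21]. For each $\mu>0$ there are $\nu>0$ and a polynomial-time map from circuits $\Phi(X)$ to 3CNF formulas $\Psi(X,Y)$, as follows. If $\Phi(X)=1$, some $Y$ satisfies $\Psi$. If $X$ has relative distance at least $\mu$ from every accepted input, every $Y$ violates at least a $\nu$ fraction of the clauses.

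*Proof of Lemma 3.* **A game with streamed questions.** Let $\hat\varphi$ be the usual arithmetization of $\varphi$. Put $M=4s$ and $d=\deg\hat\varphi+3s$, and take a prime field of polynomial size with $|\mathbb F|>\max(c_0d^3,8d)$. Consider the identity

$$\hat\varphi(w)\prod_{i=1}^3\bigl(A(w^i)-w^0_i\bigr)=\sum_{l=1}^MH_l(w)\,w_l(w_l-1).\tag{6}$$

For a yes-instance, take $A$ multilinear. The left side vanishes on Boolean points, so division gives polynomials $H_l$ of degree at most $d$. Conversely, any polynomials satisfying (6) give a solution, after the non-Boolean values of $A$ are replaced arbitrarily.

The referee picks $y,z\in\mathbb F^M$, $\zeta\in\mathbb F$ and a type $i\in\{0,1,2,3\}$ uniformly, and sets $w=y+\zeta z$. The first prover receives $(y,z)$. It returns $M+3$ univariate polynomials of degree at most $d$, claimed to be the restrictions of the $H_l$ and the three $A(w^i)$ to this line. They must satisfy (6) along the line. For type 0, the second prover receives $w$ and returns all $H_l(w)$. Otherwise it receives $w^i$, without $i$, and returns $A(w^i)$. The answers must agree at $\zeta$. This is a projection game, with value 1 on yes-instances.

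Suppose that it is won with probability at least $1-\delta$, where $\delta=\min\{\delta_0/4,\,1/(16(M+5))\}$. Each type is then lost with probability at most $4\delta$. By the low-degree test, each of the second prover's $M+1$ tables is $8\delta$-close to a polynomial of degree at most $d$. (For $A$, use type 1 and fix the other blocks of $y,z$ at their best values.) These polynomials satisfy (6) at a random point with probability at least

$$1-16\delta-8(M+3)\delta\ge1/2.$$

Both sides have degree at most $4d$, so the identity holds by the Schwartz–Zippel lemma. Thus no-instances have value below $1-\delta$. Repeat the game $O(M^2)$ times to bring their value to at most $1/2$.

Let $\rho$ be the referee's randomness in the repeated game, and $q_1(\rho),q_2(\rho)$ the questions. A chain of polynomial size can spell all three words. For each repetition it stores $(i,\zeta)$, and at step $l$ it draws the $l$-th coordinate of each block of $y$ and $z$. Because the blocks advance together, the spelling of $w^i$ does not reveal $i$.

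**Clauses.** Write $\rho$ and the two answers as binary strings of a common length. Let $\mathrm{Enc}$ be a polynomial-time binary linear code of constant relative distance $6\mu$, such as a Reed–Solomon code concatenated with a Hadamard code. Let $\Phi$ accept exactly the triples $(\mathrm{Enc}\,\rho,\mathrm{Enc}\,a_1,\mathrm{Enc}\,a_2)$ for which the referee accepts. Form the corresponding $\Psi$.

Make one copy of $\Psi$ for each $\rho$, with its first block fixed to $\mathrm{Enc}\,\rho$. Copies with the same $q_1$ share their second block, and copies with the same $q_2$ share their third. The variables $Y$ are private to each copy. For a yes-instance, all copies can be satisfied together.

For a no-instance, take any assignment and decode each shared block to a nearest codeword. The resulting strategies lose on at least half of all $\rho$. For such a $\rho$, every accepted triple differs from the decoded triple in some block, and there it has relative distance at least $3\mu$ from the assignment. The assignment is thus $\mu$-far from acceptance. So a random clause of a random copy is violated with probability at least $\nu/2$.

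**Edges.** Any Boolean function $C$ of at most three bits satisfies

$$C(x)=\sum_{a:\,C(a)=1}\ \max_{y_a\in\{0,1\}}y_a\bigl(1-\mathrm{dist}(x,a)\bigr),$$

where dist is Hamming distance. Introduce a ground vertex $o$; by symmetry we may assume that it has color 0. Use $2xy=x+y-\mathbf 1[x\ne y]$ and $x=\mathbf 1[x\ne o]$ to write $2C$ as a maximum of an integer combination of cut indicators. Replace each negative term by a two-edge path through a new vertex, whose best cut is $2-\mathbf 1[x\ne y]$. This gives one of finitely many multigraphs. After padding with isolated edges and loops, they all have the same number $E$ of edges, and best cut $B+2C(x)$ for the same constant $B$.

The final chain picks a random clause of $\Psi$ and deletes its first-block literals. It picks a random edge of the multigraph for the remaining clause. It then generates $\rho$ while spelling the names of the two endpoints. A name is a header letter identifying the variable or gadget vertex, followed by $q_1(\rho)$ for the second block, $q_2(\rho)$ for the third, $\rho$ for a private vertex, or blanks for $o$.

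Meanwhile, the chain computes the at most three relevant bits of $\mathrm{Enc}\,\rho$ as running parities. If a deleted literal is true, it ends the first word with L and the second with R. These letters occur nowhere else, so all such edges can be cut. Otherwise it ends both words with a blank.

The probability $\pi$ of the first case is computable by forward recursion. If $v$ is the least achievable probability of violating a random clause of a random copy, then

$$\mathrm{cut}=\pi+(1-\pi)\frac{B+2}E-\frac{2v}E.$$

Take $c=\pi+(1-\pi)(B+2)/E$ and $\gamma_0=\nu/E$. □

### 5.3 Frustrated patterns are NEXP-hard to approximate

*Proof of Theorem 4(b).* By Lemma 2 there is a frustrated cycle $v_0,\dots,v_\ell=v_0$, in which link $i$ joins $v_{i-1}$ to $v_i$. Given a streamed graph, the environment secretly draws $i\in\{1,\dots,\ell\}$ uniformly, and generates $(u,u')$ before the first stage. Position 0 has the *name* $(0,u)$, position $\ell$ has the name $(0,u')$, and each other position $p$ has the name $(p,u,u')$.

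The owners of $v_{i-1}$ and $v_i$ are different agents. They observe the names of positions $i-1$ and $i$, respectively, letter by letter. Their *permitted* options are their pairs in link $i$. Stages are placed two steps apart. If a pair spans two stages, its owner is told the later option one step after the time of the earlier one. Every other agent is told the option that link $i$ fixes for it, which is its only permitted option. There are no other observations.

Let $X,Y$ be the labels chosen by the two owners. Call a positive link *violated* if $X\ne Y$, and a negative link violated if $X=Y$. On permitted options, the table of link $i$ equals $\kappa XY$ plus an affine function of $X,Y$. Give it weight $2\lambda/|\kappa|$, and give all other tables weight 0. Since $\mathbf 1[X\ne Y]=X+Y-2XY$, local rewards of size $O(\lambda)$ make the total reward $-\lambda$ if the link is violated, and 0 otherwise. Give every forbidden option local reward $-1$. For a small constant $\lambda>0$, all coefficients are in range, and any forbidden option makes the total less than $-\lambda$.

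A deterministic policy assigns a bit to each name: 0 if the owner takes the label-0 option of that name's switch, and 1 otherwise. This is well defined, because the owner has seen only the name at the time of that option. The policy's value is at most $-\lambda$ times the probability that these bits violate link $i$. Conversely, every assignment of bits can be executed with permitted options, attaining that value.

Let $\chi(u)$ be the bit of the name $(0,u)$. The bits of interior positions can be chosen separately for each $(u,u')$. The number of negative links is odd, so the least number of violated links is 0 if $\chi(u)\ne\chi(u')$, and 1 otherwise. Hence

$$V^*=-\frac\lambda\ell\,(1-\mathrm{cut}),$$

and Lemma 3 gives the claim with $\gamma=\lambda\gamma_0/\ell$. □

### 5.4 One observed event restores NEXP-hardness

**Theorem 5** (Observed Events). *Suppose that two agents each make one binary decision, and that the second observes the first agent's choice before making its own. Then $V^*$ is NEXP-hard to approximate within some constant, even if the reward lies in $\{0,1\}$ and depends only on the final state and the second choice.*

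*Proof.* The environment generates $(u,u')$ and flips a hidden fair coin. The first agent sees $u$ on heads and $u'$ on tails. The second sees both words, and earns 1 for guessing the coin. If the first agent uses the rule $\chi$, the best guess is always right when $\chi(u)\ne\chi(u')$, and right half the time otherwise. So $V^*=(1+\mathrm{cut})/2$, and Lemma 3 applies. □

A reward that depends on one decision is trivially supermodular. Theorem 2 therefore cannot extend to agents who observe one another, unless NEXP = BPP.

### 5.5 Discussion of the results

Theorem 4 separates task structures that look much alike.

*Enabling.* If a task released too early waits until it is enabled, Corollary 1 applies. Suppose instead that it fails. Let $x_1\in\{t,t+2\}$ and $x_2\in\{t+2,t+4\}$, with tables $\mathbf 1[x_1+d\le x_2]$ for the two durations $d=1$ and $d=3$. Their cross differences are $+1$ and $-1$, so this two-task pattern is NEXP-hard.

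*Joint tasks.* Rewarding three agents when all of them act is orderable. Rewarding them when at least one acts gives a triangle of negative links, and is NEXP-hard.

*A shared resource.* Consider a booking version of the rowboat in [4], where two people pay a penalty for choosing the same time slot. With two slots the pattern is orderable, by reversing one person's order. With three slots it is NEXP-hard. Indeed, if the first person's order is $a<b<c$, the pairs $(a,b)$ and $(b,c)$ have cross differences $-2$ and $+1$ against the second person's pair $(a,b)$.

*Timing alone.* The table $xy$, with $x\in\{-1,0,1\}$ and $y\in\{0,1\}$, is orderable when the options for $x$ are simultaneous. If option 0 is earlier than the other two, neither suitable order is causal, and the same table is NEXP-hard.

## 6 Conclusions

For agents who act on private observations of an uncontrolled environment, we have determined which fixed patterns of interaction permit efficient approximate planning. There are two cases, randomized polynomial time and NEXP-hardness, and a simple test separates them. The algorithm also handles unboundedly many agents, options and dependencies. Tractable decentralized planning thus requires neither independence nor sparse interaction.

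These results have limits. The guarantees are additive, the exponent in Theorem 2 is far too large for direct use, and agents cannot choose what to observe. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial when observations are correlated, as it can in Theorem 3. It also remains open which limited ways of observing other agents avoid the hardness of Theorem 5.
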